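# Small Stakes Reveal Heavy Tails: The Price of Adaptation in Bandits with Divisible Pulls

Claude

*Autonomous unpublished manuscript*

## Abstract

In a heavy-tailed bandit, the rewards have moments of order $1+\epsilon$ bounded by $u$. An agent that is not told these parameters cannot match the regret of one that is, and any polynomial improvement over linear regret in the worst case forces polynomial regret on easy instances. Existing remedies restrict the reward distributions. We leave the distributions unrestricted and let the agent divide each pull among arms, in shares of at least $1/m$, while it observes only the total reward. The classical problem is $m=1$. We give one algorithm that attains the known-parameter minimax rate for all $(\epsilon,u)$, up to a logarithm, once $m\ge\sqrt{T/K}$. We then determine the price that remains on a fixed instance. For fully divisible pulls and independent arms, it is set by the tail of the optimal arm. The optimal regret is $\Theta(\log^2T)$ if that arm is bounded and smooth, $\Theta(\log^{5/2}T)$ if it is Gaussian, $\Theta(\log^3T)$ if it is Laplace, and $\widetilde\Theta(T^{1/\alpha})$ if it is Student with $\alpha$ degrees of freedom. The same algorithm attains all four rates. Finally, we find the trade-off between worst-case and instance-dependent regret for every $m$.

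## 1 Introduction

We study the stochastic *multi-armed bandit problem* (Lattimore and Szepesvári, 2020) with *heavy-tailed* rewards. An agent faces $K$ arms with rewards $X_i$, means $\mu_i$ and gaps $\Delta_i=\max_k\mu_k-\mu_i$. If $w_{t,i}$ is the share of round $t$ given to arm $i$, the *expected regret* after $T$ rounds is

$$R_T=\mathbb E\Big[\sum_{t=1}^T\sum_{i=1}^K w_{t,i}\Delta_i\Big].\tag{1}$$

In the classical protocol each share is $0$ or $1$. Following Bubeck et al. (2013), we assume only that, for some $\epsilon\in(0,1]$ and $u>0$,

$$\mathbb E|X_i|^{1+\epsilon}\le u\qquad\text{for all } i\in[K].\tag{2}$$

An agent that knows $\epsilon$ and $u$ can have regret $O(\log T)$ on each fixed instance. Up to logarithms, it can also guarantee the optimal worst-case regret

$$K^{\frac{\epsilon}{1+\epsilon}}(uT)^{\frac1{1+\epsilon}},\tag{3}$$

which we call the *oracle rate*.

Genalti et al. (2023, 2024) proved that (3) is out of reach when either parameter is hidden. They recovered it under a sign condition on the tail of the optimal arm, called truncated non-positivity. Huang et al. (2022) and Chen et al. (2025) use a condition of the same kind.

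The resulting open problem (Genalti and Metelli, 2025) has been approached from two sides. Do and Nguyen (2026) characterize the laws of the optimal arm that permit the known-parameter instance-dependent rates. Genalti and Metelli (2026) determine what is possible with no assumption. For $\epsilon=1$, the best worst-case regret is then of order $T^{2/3}$, and attaining it also costs $T^{2/3}$ on fixed instances. Related obstructions were found by Ashutosh et al. (2021) and, for bounded rewards of unknown range, by Hadiji and Stoltz (2023).

These lower bounds rest on one example: an arm that looks poor, but pays a jackpot of size $n$ once in $n$ pulls. Excluding it takes $n$ observations. However, the applications that motivate heavy tails, such as investment and routing, allocate a resource that can be divided. A jackpot of size $n$ would be noticed even with a very small stake on the arm. This suggests the following question.

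> *How much of the cost of not knowing $\epsilon$ and $u$ is caused by the indivisibility of a pull, and what cost remains when pulls can be divided?*

We answer it for shares of any minimum size $1/m$, with a single observed number per round.

1. **The worst-case cost disappears.** Our algorithm, `Stake Ladder`, attains (3) up to a logarithm for all $(\epsilon,u)$ at once when $m\ge\sqrt{T/K}$ (Theorem 5). Divisibility does not improve the minimax rate of an informed agent (Theorem 1).
2. **An instance-dependent cost remains, and we find its order.** Noise from the optimal arm can mask a diluted jackpot. We prove a lower bound in terms of this effect (Theorem 2), and `Stake Ladder` matches it for the standard tail families (Theorem 4 and Corollary 6).
3. **We find the frontier for every $m$** (Theorem 9 and Corollary 10). Its exponents at $m=1$ are those of Genalti and Metelli (2026).

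The table shows the case $\epsilon=1$, with fixed $K$ and independent arms. The last four rows give the least regret on a fixed instance that is compatible with the first row. Powers of $T$ are exact up to logarithms, and powers of $\log T$ up to constants.

| | Whole pulls ($m=1$) | Divisible pulls ($m=\infty$) |
|---|---|---|
| Best worst-case regret, $u$ unknown | $\sqrt u\,T^{2/3}$ | $\sqrt{uT}$ |
| Optimal arm bounded and smooth | $T^{2/3}$ | $\log^2T$ |
| Optimal arm Gaussian | $T^{2/3}$ | $\log^{5/2}T$ |
| Optimal arm Laplace | $T^{2/3}$ | $\log^3T$ |
| Optimal arm Student, $\alpha>2$ | $T^{2/3}$ | $T^{1/\alpha}$ |

For $m=\infty$ the protocol is bandit linear optimization on the simplex, where exploration by small perturbations goes back to Flaxman et al. (2005) and Abernethy et al. (2008). It differs from the heavy-tailed linear bandit of Shao et al. (2018), in which the parameters are known and the noise need not scale with the stake.

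## 2 Setting

Let $T\ge K\ge2$ and $m\in\mathbb N\cup\{\infty\}$. An *instance* is the law of a vector $X\in\mathbb R^K$ satisfying (2). Its coordinates may be dependent. In round $t$ the agent chooses a probability vector $w_t$ whose nonzero entries, the *stakes*, are at least $1/m$. A fresh copy $X_t$ of $X$ is drawn, and the agent receives and observes only

$$Y_t=\langle w_t,X_t\rangle .$$

The agent knows $K$, $T$ and $m$. For $m=1$ this is the usual heavy-tailed bandit. We write

$$p=1+\epsilon,\qquad\theta=\frac{\epsilon}{1+\epsilon},\qquad\sigma=u^{1/p},$$

so that (3) equals $\sigma T(K/T)^\theta$ and every gap is at most $2\sigma$. Arm $1$ is optimal, $\Delta=\min_{i\ne1}\Delta_i$, and $e_i$ is the $i$-th unit vector. The letters $c,C$ denote positive constants that may change between occurrences. They are universal unless a dependence is indicated. Tildes hide powers of $\log T$.

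We call an algorithm **$n$-robust** at order $\epsilon$ if, for every $u>0$ and every instance satisfying (2),

$$R_T\le\sigma\,T\,n^{-\theta}.\tag{4}$$

Thus $n$ is the number of samples per arm whose accuracy the algorithm guarantees without knowing $u$. The oracle rate corresponds to $n$ of order $T/K$.

## 3 Lower Bounds on the Regret with Divisible Pulls

We first check that (3) is still the correct benchmark. All proofs are in Appendix A.

**Theorem 1 (Lower Bound on Regret, known parameters).** *For every $m$, $\epsilon$, $u$ and every algorithm, some instance satisfying (2) has $R_T\ge\frac1{16}\sigma T(K/T)^\theta$.*

The instance-dependent bound depends on how large a rare shift can hide in the noise of the optimal arm. Let $B\sim\mathrm{Bernoulli}(q)$ and $V\sim\mathrm{Uniform}[0,1]$ be independent of each other and of $X$, and set

$$D_q(s)=\mathrm{KL}\big(\mathrm{law}(X_1)\,\big\|\,\mathrm{law}(X_1+sBV)\big).$$

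**Definition 1 (Masking Profile).** A positive sequence $(h_j)_{j\ge3}$ is a *masking profile* of $X_1$, with exponent $\kappa\in(1,2]$, if for all $j\ge3$ and $s>0$,

$$D_{2^{-j}}(s)\le2\cdot2^{-j}(s/h_j)^\kappa\qquad\text{and}\qquad h_{j+1}\le2^{1/\kappa}h_j .$$

**Theorem 2 (Lower Bound on Regret, unknown $u$).** *Let an algorithm be $n$-robust at order $\epsilon$. Take any instance satisfying (2) with $\Delta>0$, and put $n_0=(40\sigma/\Delta)^{1/\theta}$.*

*(i) If $n\ge6n_0$, then*

$$R_T\ge\frac{\theta}{6n_0}\cdot\frac nm\sum_i\Delta_i .\tag{5}$$

*(ii) Suppose that $X_1$ is independent of the other arms and has masking profile $(h_j)$. Let $j_0\ge3$ satisfy $2^{-j_0}h_{j_0}\le\Delta/K$. Then, for every $m$,*

$$R_T\ge c_\kappa\,\theta\,(K-1)\sum_{j\ge j_0}h_j\,\log_+\frac{n}{2^jn_0}.\tag{6}$$

The sum in (6) has one term for each frequency $2^{-j}$ at which a jackpot might occur. That jackpot must be excluded at a confidence given by the logarithm, and it becomes visible only at a stake proportional to $h_j$. The proof shows that the costs of different frequencies add up. It does so by combining change-of-measure constraints with weights, in the spirit of Graves and Lai (1997).

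**Proposition 3 (Examples of Masking Profiles).** *The following are masking profiles.*

*(a) If $X_1$ has a density $f$ with $\sqrt f$ absolutely continuous and Fisher information $\mathcal I=4\int((\sqrt f)')^2<\infty$: $h_j=\mathcal I^{-1/2}$, with $\kappa=2$.*

*(b) If $X_1$ has density proportional to $\exp(-|(x-\mu_1)/b|^\beta)$, where $b>0$ and $\beta\ge1$: $h_j=c_\beta\,b\,j^{1/\beta}$, with $\kappa=2$.*

*(c) If $(X_1-\mu_1)/b$ is Student with $\alpha>1$ degrees of freedom: $h_j=c_\alpha\,b\,2^{j/\alpha}$, with $\kappa=\min\{\alpha,2\}$.*

For Gaussian noise, $h_j\asymp\sqrt j$ is the scale familiar from the detection of sparse mixtures (Donoho and Jin, 2004).

## 4 A Fully Adaptive Approach with Divisible Pulls

### 4.1 Probing an Arm with a Small Stake

Suppose the agent wants to give arm $i$ a small average share $x_i$. With whole pulls it looks at the arm with probability $x_i$. With divisible pulls it can instead look with probability about $1/K$, at a stake of about $Kx_i$. The expected cost is the same, but the largest jackpots are now seen about as often as under uniform exploration.

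Small stakes reveal little about moderate rewards. We therefore use a geometric ladder of stakes, and play stake $r$ with probability proportional to $x_i/r$. The top rung estimates a clipped mean. A large observation on any rung raises an *alarm* and earns the arm a bonus, which covers what clipping removed.

### 4.2 A Fully Adaptive Algorithm: `Stake Ladder`

Let $m\le T$. If $m>T$, the algorithm is run with $m=T$, whose actions are all admissible. Put

$$L=\lceil\log_2T\rceil,\qquad\gamma=\frac1{2Km},\qquad\Omega=\Big\{x\in[\gamma,1]^K:\sum_ix_i=1\Big\}.$$

Write $[z]_M$ for the projection of $z$ onto $[-M,M]$.

---

**Algorithm 1: `Stake Ladder`**

Initialize $G_i=M_i=0$ for all $i\in[K]$. In each round:

1. Choose $x\in\arg\max_{x\in\Omega}\ \langle x,G\rangle+80\sum_iM_i\log x_i$.
2. For each arm set $r_{i,0}=\lceil m\min\{1,Kx_i\}\rceil/m$ and $r_{i,j}=\min\{1,2^jr_{i,0}\}$ for $j\in[L]$. Its top rung is $d_i=\min\{j\ge1:r_{i,j}=1\}$.
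3. Draw independently a base arm $J\sim x$, a uniform sign $S\in\{\pm1\}$, and a rung $\ell$ with $\mathbb P(\ell=0)=\frac12$ and $\mathbb P(\ell=j)=\frac1{2L}$ for $j\in[L]$. Then draw $I=i$ with probability $x_i/(2r_{i,\ell})$ for $i\in[K]$, and $I=0$ with the remaining probability.
4. If $I\ne0$ and $S=+1$, play $(1-r_{I,\ell})e_J+r_{I,\ell}e_I$. Otherwise play $e_J$. Observe $Y$.
5. The round is *recorded* if $I\notin\{0,J\}$ and $\ell\le d_I$. In that case:
   - Set $\omega=1$ if $\ell=0$ and $\omega=L$ otherwise, and let $Z=\omega Y$.
   - Call the round a *duel* if $\ell=d_I$, and an *alarm* if $|Y|>M_I/L$. It can be both.
   - Set $\zeta=8S[Z]_{M_I}\mathbb 1\{\text{duel}\}+32\min\{|Z|,M_I\}\mathbb 1\{\text{alarm}\}$.
   - Set $\eta=|Z|$ for an alarm, $\eta=Z^2/M_I$ for a duel without alarm (with $0/0=0$), and $\eta=0$ otherwise.
   - Update $G_I\leftarrow G_I+\zeta/x_I$ and $M_I\leftarrow M_I+\eta/L$.

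---

In unrecorded rounds we set $\omega=\zeta=\eta=0$. The algorithm mixes at most two arms at a time and receives no information about the distributions.

Step 1 is follow-the-regularized-leader with a log-barrier and arm-specific learning rates (see Wei and Luo, 2018). Clipping at a running scale appears in Cutkosky (2019), and Chen et al. (2025) tie the clipping level to the learning rate of a log-barrier. The new components are the ladder and the alarm bonus.

The instance-dependent guarantee involves the following functional of the optimal arm:

$$\Pi_T=\inf_{Q\ge0}\Big\{KL^2Q+T\,\mathbb E(|X_1|-Q)_+\Big\}.\tag{7}$$

When $KL^2\le T$, this is $KL^2$ times the average of $|X_1|$ over its top $KL^2/T$ fraction of outcomes.

**Theorem 4 (Instance-Dependent Upper Bound on Regret).** *Let $m\le T$. For all $(\epsilon,u)$ and every instance satisfying (2) with $\Delta>0$, `Stake Ladder` has*

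$$R_T\le KL^2\Big(\frac{Cu}{\epsilon\Delta}\Big)^{1/\epsilon}+C\,\Pi_T+\frac{T}{Km}\sum_i\Delta_i .\tag{8}$$

**Theorem 5 (Instance-Independent Upper Bound on Regret).** *Let $m\le T$. For all $(\epsilon,u)$ and every instance satisfying (2), `Stake Ladder` has*

$$R_T\le C\,(KL^2)^{\frac\epsilon{1+\epsilon}}(uT)^{\frac1{1+\epsilon}}+\frac{\sigma T}{m}.\tag{9}$$

If $m\ge\sqrt{T/K}$, the last term of (9) is at most $\sigma\sqrt{KT}$, which is at most (3). The algorithm is then within a factor $CL$ of Theorem 1 for all $(\epsilon,u)$ simultaneously. Combining Theorems 2 and 4 gives our main conclusion.

**Corollary 6 (The Price of Adaptation on a Fixed Instance).** *Let $m=\infty$ and $\tau\in(0,1)$. Fix an instance satisfying (2) with $\Delta>0$ and with $X_1$ independent of the other arms. Let $T\to\infty$.*

*(a) If $X_1$ is bounded and has finite Fisher information, the least regret of a $T^\tau$-robust algorithm is $\Theta(\log^2T)$.*

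*(b) If $X_1$ is as in Proposition 3(b), the least regret of a $T^\tau$-robust algorithm is $\Theta(Kb\log^{2+1/\beta}T)$. The asymptotic constants depend only on $\beta$, $\epsilon$ and $\tau$.*

*(c) If $X_1$ is as in Proposition 3(c), the least regret of an algorithm that attains (3) up to logarithms for all $u$ is $\widetilde\Theta(T^{1/\alpha})$.*

*`Stake Ladder` attains the stated order in each case.*

In (b), neither the gaps nor the tails of the suboptimal arms affect the leading order. The rates in (a) and (b) are also the same for every $\tau$: asking for any polynomial worst-case guarantee costs as much, in order, as asking for the optimal one.

### 4.3 Optimism without a Sign Condition

Genalti et al. (2023) use truncated non-positivity to ensure that truncation does not underestimate the optimal arm. The next lemma plays that role here, and it holds for every realized reward vector.

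Fix a round, and let $\hat g$ be the increment of $G$ in it. Define

$$g_i=X_i-X_J,\qquad y_i(r)=X_J+rg_i,\qquad z_i=\max\{|y_i(0)|,|y_i(r_{i,0})|\}.$$

Thus $y_i(r)$ is what the agent would observe with stake $r$ on arm $i$.

**Lemma 7 (Optimism of the Ladder Estimator).** *For every arm $i$,*

$$\mathbb E[\hat g_i\mid\text{past},X,J]\ \ge\ g_i-|g_i|\,\mathbb 1\{z_i>M_i\}.\tag{10}$$

Optimism can therefore fail only on an event that shows on the lowest rung. That rung is probed with probability of order $1/K$ or more, however small $x_i$ is.

### 4.4 Growth of the Thresholds

Each observed failure multiplies the threshold by at least $1+1/L$, so failures are rare. The thresholds also remain below the level suggested by the unknown moment bound.

**Lemma 8 (Bounds on the Thresholds).** *(a) Let $\mathcal B$ be any random set of rounds, and let $M_i^{\mathcal B}$ be the total increase of $M_i$ during them. Then*

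$$L\sum_i\mathbb E M_i^{\mathcal B}\le(KL^2)^\theta\Big(3\,\mathbb E\sum_{t\in\mathcal B}\omega_t|Y_t|^p\Big)^{1/p}.$$

*(b) For each $i$, the expected number of recorded rounds with $I=i$ and $|Y|>\max\{M_i,\sigma/(2T^2)\}$ is at most $9L^2$.*

### 4.5 The Frontier for Every Stake Size

When $m$ is small or the optimal arm has a polynomial tail, the agent may prefer a weaker worst-case guarantee in exchange for lower regret on fixed instances. Let $N=\lceil8\log T\rceil$, and take an integer $n\ge1$ with $KnN\le T$.

Run `Stake Ladder` $N$ times from scratch, each time with horizon $Kn$. Each run nominates an arm drawn from $(\bar x-\gamma\mathbf 1)/(1-K\gamma)$, where $\bar x$ is the average of its vectors $x$ and $\gamma$ is its own parameter. In the remaining rounds, play the arm nominated by more than half of the runs, or the first nominee if there is no such arm.

**Theorem 9 (Upper Bounds along the Frontier).** *For all $m$, all $(\epsilon,u)$ and every instance satisfying (2), this strategy has*

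$$R_T\le C\sigma\Big(T(L^2/n)^\theta+\frac{LKn}m\Big).\tag{11}$$

*If moreover $\Delta>0$ and $n\ge L^2(C\sigma/\Delta)^{1/\theta}$, then*

$$R_T\le CL\Big(KL^2\Big(\frac{Cu}{\epsilon\Delta}\Big)^{1/\epsilon}+\Pi_{Kn}+\frac nm\sum_i\Delta_i\Big).\tag{12}$$

**Corollary 10 (The Frontier).** *Fix $\epsilon$.*

*(a) Up to logarithms and constants depending on $\epsilon$, the best worst-case guarantee that holds for all $u$ is*

$$\sigma T\Big[\Big(\frac KT\Big)^{\frac\epsilon{1+\epsilon}}+\Big(\frac K{mT}\Big)^{\frac\epsilon{1+2\epsilon}}\Big].\tag{13}$$

*Up to the same factors, the oracle rate is attainable exactly when $m\ge(T/K)^\theta$.*

*(b) Fix $K$ and an instance as in Corollary 6(c). Let $m=\lceil T^\rho\rceil$ with $\rho\in[0,1]$, and let $\tau>0$. The guarantee $\widetilde O(\sigma T^{1-\theta\tau})$ for all $u$ is attainable if and only if $\tau\le\min\{1,\frac{1+\rho}{1+\theta}\}$. Under this guarantee, the least regret on the instance is*

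$$\widetilde\Theta\big(T^{\max\{\tau/\alpha,\ \tau-\rho\}}\big).\tag{14}$$

At $\rho=0$ the exponent in (14) is $\tau$, and the tail of the optimal arm plays no role. As stakes become finer the exponent falls, until it reaches the value $\tau/\alpha$ imposed by masking.

## 5 Conclusions

The polynomial worst-case cost of adapting to unknown heavy tails is caused by the indivisibility of a pull. Stakes of size $\sqrt{K/T}$ remove it, with no distributional assumption beyond (2) and with one observed number per round. What remains is an instance-dependent cost governed by the tail of the optimal arm.

Some questions are left open. Our worst-case and polynomial rates are tight only up to logarithms. The first term of (8) uses the smallest gap, where a sum over arms may be possible. Finally, (7) charges both tails of the optimal arm, and for independent arms we do not know whether the left tail can be dropped.

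## A Proofs of Theoretical Results

Let $W_i=\sum_tw_{t,i}$ be the total stake on arm $i$. The lower bounds use the chain rule and data processing for KL divergence, Pinsker's inequality, and the Bretagnolle–Huber inequality

$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}.$$

See Lattimore and Szepesvári (2020, Chapters 14 and 15).

### A.1 Proof of Theorem 1

Let $q=K/T$ and $H=\frac12(u/q)^{1/p}$. In instance $i\in[K]$, take

$$X=BH\big(\xi\mathbf 1+\tfrac12e_i\big),$$

with independent $B\sim\mathrm{Bernoulli}(q)$ and $\xi\sim\mathcal N(0,1)$. Instance $0$ omits the term $\frac12e_i$. Every coordinate has $p$-th moment at most $q(2H)^p=u$.

Revealing $B$ can only increase the divergence. An action $w$ therefore contributes at most $qw_i^2/8\le qw_i/8$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$. The average of these divergences over $i$ is at most $qT/(8K)=1/8$. By Pinsker's and Jensen's inequalities,

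$$\frac1K\sum_i\frac{\mathbb E_iW_i}T\le\frac1K+\frac14\le\frac34 .$$

In instance $i$, every other arm has gap $qH/2$. Hence some instance has regret at least $qHT/8=\sigma Tq^\theta/16$. □

### A.2 Proof of Theorem 2

**Alternative instances.** Fix $i\ne1$ and $q\in(0,\frac12]$, and let

$$X'=X+\frac{4\Delta_i}{q}BV\,e_i .$$

Arm $i$ now has mean $\mu_1+\Delta_i$. Every coordinate has $L^p$ norm at most $\sigma+4\Delta_iq^{-\theta}\le9\sigma q^{-\theta}$.

Let $E=\{W_i>T/2\}$. Applying (4) to both instances gives

$$\frac{\Delta_iT}2\big(\mathbb P(E)+\mathbb P'(E^c)\big)\le R_T+R_T'\le10\sigma T(qn)^{-\theta}.$$

Let $k_{i,q}(w)$ be the divergence from the law of $\langle w,X\rangle$ to that of $\langle w,X'\rangle$. The Bretagnolle–Huber inequality and the chain rule yield

$$\mathbb E\sum_tk_{i,q}(w_t)\ge\theta\log_+(qn/n_0),\tag{15}$$

where the expectation is under the original instance.

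The second law dominates $(1-q)$ times the first, and the two coincide when $w_i=0$. Since $-\log(1-q)\le2q$,

$$k_{i,q}(w)\le2q\,\mathbb 1\{w_i>0\}.\tag{16}$$

**Part (i).** We may assume $m<\infty$. Take $q=en_0/n\le\frac12$. By (15), (16) and $\mathbb 1\{w_i>0\}\le mw_i$, we get $\theta\le2qm\,\mathbb EW_i$. Multiplying by $\Delta_i$ and summing over $i$ gives (5).

**Part (ii).** Let $a_j=2^{-j}h_j$. Then $a_{j+1}\le\lambda a_j$ with $\lambda=2^{1/\kappa-1}<1$. We claim that every action $w$ satisfies

$$\sum_{i\ne1}\sum_{j\ge j_0}h_j\,k_{i,2^{-j}}(w)\le C_\kappa\sum_iw_i\Delta_i .\tag{17}$$

Suppose first that $w_1<\frac12$. By (16), the left side is at most $2Ka_{j_0}/(1-\lambda)\le2\Delta/(1-\lambda)$. Since $\sum_iw_i\Delta_i\ge\Delta/2$, the claim holds.

Suppose now that $w_1\ge\frac12$, and put $s=4\Delta_iw_i/(qw_1)$. The two observations are obtained from $X_1$ and $X_1+sBV$ by multiplying by $w_1$ and adding the independent variable $\sum_{k\ne1}w_kX_k$. By data processing, $k_{i,q}(w)\le D_q(s)$. With $z=8\Delta_iw_i$, Definition 1 and (16) give

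$$\sum_{j\ge j_0}h_j\,k_{i,2^{-j}}(w)\le2\sum_{j\ge j_0}a_j\min\{1,(z/a_j)^\kappa\}\le\frac{2z}{1-\lambda}+\frac{2z}{1-\lambda^{\kappa-1}} .$$

The last step bounds the terms with $a_j\le z$ and those with $a_j>z$ by two geometric series. Summing over $i$ proves (17).

Finally, apply (17) to $w_t$, sum over $t$, take expectations, and use (15) for each pair $(i,j)$. This gives (6). □

### A.3 Proof of Proposition 3

Let $f$ and $f_s$ be the densities of $X_1$ and $X_1+sV$, and let $q\le\frac12$. On $\{f>0\}$ put $y=f_s/f$ and $z=q(y-1)\ge-\frac12$. Then

$$D_q(s)=\int_{f>0}f\,\big(z-\log(1+z)\big)+q\int_{f=0}f_s .$$

We have $z-\log(1+z)\le\min\{z^2,|z|\}$ and $\min\{(y-1)^2,|y-1|\}\le6(\sqrt y-1)^2$. Therefore

$$D_q(s)\le6q\int(\sqrt{f_s}-\sqrt f)^2\qquad\text{and}\qquad D_q(s)\le q^2\chi(s),\quad\text{where }\chi(s)=\int\frac{(f_s-f)^2}f .\tag{18}$$

We use the second bound only when $f>0$ everywhere. Since $D_q(s)\le2q$ always, it suffices to treat $s\le h_j$. The growth condition on $h_j$ is immediate in (a) and (c). In (b) it follows from $4/3\le\sqrt2$.

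**(a)** For each $t$, $\|\sqrt{f(\cdot-t)}-\sqrt f\|_2^2\le t^2\mathcal I/4$. The squared Hellinger distance is convex, so (18) gives $D_q(s)\le\frac32qs^2\mathcal I$.

For the other two parts, normalize $\mu_1=0$ and $b=1$, and let constants depend on $\beta$ or $\alpha$. From $|f_s(x)-f(x)|\le\int_0^s|f'(x-t)|\,dt$ and Cauchy–Schwarz,

$$\chi(s)\le s^2\sup_{0\le t\le s}\int\frac{f'(x)^2}{f(x+t)}\,dx .\tag{19}$$

**(b)** Since $|x+t|^\beta\le\frac32|x|^\beta+Ct^\beta$, (19) gives $\chi(s)\le Cs^2e^{Cs^\beta}$. For $h_j=cj^{1/\beta}$ with $c$ small enough, $2^{-j}Ch_j^2e^{Ch_j^\beta}\le1$ for all $j$. Hence $2^{-j}\chi(s)\le(s/h_j)^2$ for $s\le h_j$, and (18) concludes.

**(c)** Here $f(x)\asymp(1+|x|)^{-1-\alpha}$ and $|f'|\le Cf$. For $s\le1$, (19) gives $\chi(s)\le Cs^2$.

For $s\ge1$, we have $f_s\le1/s$ everywhere and $f_s\le Cf$ on $\{|x|\ge2s\}$. Thus

$$\chi(s)\le\int\frac{f_s^2}f\le C+\frac1s\sup_{|x|\le2s}\frac1{f(x)}\le Cs^\alpha .$$

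In both ranges, $\chi(s)\le C\max\{s^\kappa,s^\alpha\}$. For $h_j=c2^{j/\alpha}$ with $c\le1$ and $s\le h_j$, it follows that $2^{-j}\chi(s)\le Cc^\kappa(s/h_j)^\kappa$. Taking $c$ small concludes. □

### A.4 Sampling Probabilities and Proof of Lemma 7

Fix a round and condition on the past. Since $1/m=2K\gamma\le2Kx_i$,

$$\min\{1,Kx_i\}\le r_{i,0}\le3Kx_i,\qquad\sum_i\frac{x_i}{r_{i,0}}\le\sum_i\max\Big\{x_i,\frac1K\Big\}\le2 .\tag{20}$$

The law of $I$ is therefore well defined. All stakes are multiples of $1/m$, and $d_i\le L$ because $2^L\ge m$.

Write $\omega(0)=1$ and $\omega(j)=L$ for $j\ge1$. For either sign $s$,

$$\mathbb P(\ell=j,\ I=i,\ S=s\mid X,J)=\frac{x_i}{8\,\omega(j)\,r_{i,j}} .\tag{21}$$

We record three consequences:

$$\mathbb Ew=x,\qquad\mathbb E[\omega\mid X,J]\le2,\qquad\mathbb E\big[|Y|^p\mid J,S,\ell,I\big]\le u .\tag{22}$$

For the first, $\mathbb E[w\mid\ell]=x+\frac14\sum_ix_i(e_i-x)=x$. For the second, $\sum_{j=0}^{d_i}1/r_{i,j}\le3/r_{i,0}$, so (20) and (21) bound the expectation by $\frac34\sum_ix_i/r_{i,0}\le\frac32$. The third follows from (2) and convexity.

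*Proof of Lemma 7.* If $i=J$, both sides of (10) vanish. Otherwise write $\lambda=M_i/L$, and drop the index $i$ from $g,y,z,r,d$.

By (21), the duel term of $\zeta$ contributes $[X_i]_\lambda-[X_J]_\lambda$ to the conditional expectation. This equals $\pi g$ for some $\pi\in[0,1]$, so it is at least $g-|g|$. The alarm term contributes at least

$$A=\frac{4\min\{z,M_i\}}{r_0}\mathbb 1\{z>\lambda\}+\sum_{j=1}^{d}\frac{4\lambda}{r_j}\mathbb 1\{|y(r_j)|>\lambda\}\ \ge0 .$$

There are four cases.

- If $z>M_i$, then (10) follows from $A\ge0$.
- If $\lambda<z\le M_i$, then $|g|\le2z/r_0\le A$.
- If $z\le\lambda$ and $|y(1)|\le\lambda$, neither reward is clipped, so the duel term equals $g$.
- If $z\le\lambda<|y(1)|$, let $j\in[d]$ be the first rung with $|y(r_j)|>\lambda$. Both $y(0)$ and $y(r_{j-1})$ lie in $[-\lambda,\lambda]$, so $|g|\le2\lambda/r_{j-1}\le4\lambda/r_j\le A$.

In each of the last three cases the two contributions sum to at least $g$. □

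### A.5 Proof of Lemma 8

**(a)** Consider a recorded round of $\mathcal B$ with $I=i$. Let $M$ be the current threshold, $M'\le M$ the part of it accumulated in $\mathcal B$, and $\delta=\eta/L$ the increment. Subadditivity of $s\mapsto s^{p-1}$ gives

$$(M'+\delta)^p-(M')^p\le2M^{p-1}\delta+\delta^p .$$

We show that both $M^{p-1}\delta$ and $\delta^p$ are at most $L^{p-2}\omega|Y|^p$.

- Always $\delta\le\omega|Y|/L$ and $\omega\le L$. Hence $\delta^p\le\omega|Y|^p/L\le L^{p-2}\omega|Y|^p$.
- In an alarm, $M<L|Y|$. Hence $M^{p-1}\delta\le L^{p-2}\omega|Y|^p$.
- In a duel without alarm, $\omega=L$ and $|Z|\le M$. Hence $M^{p-1}\delta\le|Z|^p/L=L^{p-2}\omega|Y|^p$.

In all other rounds $\delta=0$. Summing over rounds and arms,

$$\sum_i(M_i^{\mathcal B})^p\le3L^{p-2}\sum_{t\in\mathcal B}\omega_t|Y_t|^p .$$

Hölder's inequality gives $\sum_i\mathbb EM_i^{\mathcal B}\le K^\theta\big(\sum_i\mathbb E(M_i^{\mathcal B})^p\big)^{1/p}$. The claim follows because $L\cdot L^{(p-2)/p}=L^{2\theta}$.

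**(b)** Let $a=\sigma/(2T^2)$, and let $k$ be the number of rounds in question. Each is an alarm and raises $M_i$ by at least $\max\{M_i,a\}/L$. If $k\ge1$, the final threshold is thus at least $(a/L)(1+1/L)^{k-1}$. It is also at most $\sum_t|Y_t|$.

Since $\log(1+1/L)\ge1/(2L)$,

$$k\le1+2L\log\Big(1+\frac La\sum_t|Y_t|\Big).$$

Now use Jensen's inequality, $\mathbb E\sum_t|Y_t|\le\sigma T$ and $L\le T$. They give $\mathbb Ek\le1+2L\log(1+2T^4)\le9L^2$. □

### A.6 Regret Decomposition

Let $M_{t,i}$ be the threshold at the start of round $t$. Define

$$v=\gamma\mathbf 1+(1-K\gamma)e_1,\qquad\widetilde R=\mathbb E\sum_t\langle v-x_t,X_t\rangle,\qquad U=\mathbb E\sum_t(1-x_{t,1}).$$

By (22),

$$R_T=\widetilde R+\gamma T\sum_i\Delta_i\qquad\text{and}\qquad R_T\ge\Delta U.\tag{23}$$

**Lemma 11.** *Every instance satisfying (2) has*

$$\widetilde R\le300L\sum_i\mathbb EM_{T+1,i}+\sigma+42(KL^2)^\theta(uU)^{1/p}.$$

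*Proof.* All variables below are integrable, since $|\zeta_t|\le40L|Y_t|$. Because $J_t\sim x_t$, we have $\widetilde R=\mathbb E\sum_t\langle v,g_t\rangle$. Lemma 7 and the identity $\langle x_t,\hat g_t\rangle=\zeta_t$ give

$$\widetilde R\le\mathbb E\sum_t\langle v-x_t,\hat g_t\rangle+\mathbb E\sum_t\zeta_t+\mathbb E\sum_{t,i}v_i|g_{t,i}|\,\mathbb 1\{z_{t,i}>M_{t,i}\}.\tag{24}$$

We bound the three terms in turn, using $\sum_t\eta_t=L\sum_iM_{T+1,i}$.

**First term.** Let $\psi_t(x)=80\sum_iM_{t,i}\log(1/x_i)$ and

$$\Phi_t=\max_{x\in\Omega}\Big\{\sum_{s<t}\langle x,\hat g_s\rangle-\psi_t(x)\Big\}.$$

Then $\Phi_1=0$ and $\psi_{t+1}\ge\psi_t$ on $\Omega$. By optimality of $x_t$, the objective at any $x\in\Omega$ is at most $\Phi_t$ minus the Bregman divergence of $\psi_t$ between $x$ and $x_t$.

If $\zeta_t=0$, it follows that $\Phi_{t+1}\le\Phi_t$. Otherwise $M=M_{t,I_t}>0$. Keeping only coordinate $I_t$ of the divergence, we obtain

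$$\Phi_{t+1}-\Phi_t-\langle x_t,\hat g_t\rangle\le\sup_{y>0}\big\{\zeta_t(y-1)-80M(y-1-\log y)\big\}=80M\big(-\varrho-\log(1-\varrho)\big),$$

where $\varrho=\zeta_t/(80M)$.

Since $|\zeta_t|\le40\min\{|Z_t|,M\}$, we have $|\varrho|\le\frac12$. The right side is then at most

$$80M\varrho^2\le20\min\{|Z_t|,M\}^2/M\le20\eta_t,$$

because the round is a duel or an alarm. Also $\psi_{T+1}(v)\le240L\sum_iM_{T+1,i}$, as $\log(1/\gamma)\le\log(2T^2)\le3L$. Summing over $t$ and bounding $\Phi_{T+1}$ below by the objective at $v$ gives

$$\sum_t\langle v-x_t,\hat g_t\rangle\le260L\sum_iM_{T+1,i}.$$

**Second term.** In a duel, $Z$ is clipped only if there is an alarm. Hence $\zeta\le8SZ\,\mathbb 1\{\text{duel}\}+40\eta$. By (21),

$$\mathbb E\big[8SZ\,\mathbb 1\{\text{duel}\}\mid\text{past},X\big]=\sum_{i\ne k}x_ix_k(X_i-X_k)=0 .$$

The second term of (24) is therefore at most $40L\sum_i\mathbb EM_{T+1,i}$.

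**Third term.** The summands with $|g_{t,i}|\le\sigma/T$ contribute at most $\sigma$. For the others, define

$$F_{t,i}=\{z_{t,i}>M_{t,i},\ |g_{t,i}|>\sigma/T\}.$$

This event is determined by the past, $X_t$ and $J_t$. On it, $J_t\ne i$ and $z_{t,i}\ge r_{i,0}|g_{t,i}|/2>\sigma/(2T^2)$.

By (20) and (21), with conditional probability at least $1/(24K)$ the algorithm draws $\ell=0$, $I=i$, and a sign for which $|Y_t|=z_{t,i}$. Such a round is counted in Lemma 8(b). Therefore

$$\sum_t\mathbb P(F_{t,i})\le216KL^2 .$$

Next, $\mathbb E[|g_{t,i}|^p\mid\text{past}]\le2^pu(1-x_{t,i})$, and

$$\sum_iv_i(1-x_{t,i})\le1-x_{t,1}+(K-1)\gamma\le2(1-x_{t,1}).$$

Hölder's inequality now gives

$$\mathbb E\sum_{t,i}v_i|g_{t,i}|\mathbb 1_{F_{t,i}}\le2(2uU)^{1/p}(216KL^2)^\theta\le42(KL^2)^\theta(uU)^{1/p},$$

where we used $\theta\le\frac12$. □

### A.7 Proof of Theorem 4

Let $\mathcal A$ be the set of recorded rounds in which $J=1$, $\ell<d_I$ and $|X_1|\ge r_{I,\ell}|X_I|$. Let $\mathcal B$ contain all other recorded rounds. In a recorded round with $J=1$, we always have $|Y|\le|X_1|+r_{I,\ell}|X_I|$.

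**Rounds in $\mathcal A$.** Here $|Y|\le2|X_1|$, and the threshold moves only in an alarm. Fix $Q\ge0$.

In an alarm with $|Y|\le4Q$, the threshold is below $4LQ$ before the update and at most $8LQ$ after it. Thresholds never decrease, so these alarms add at most $8LQ$ to each of them.

If $|Y|>4Q$, then $|X_1|>2Q$, and so $\eta\le2\omega|X_1|\le4\omega(|X_1|-Q)_+$. Using (22),

$$L\sum_i\mathbb EM_i^{\mathcal A}\le8KL^2Q+8T\,\mathbb E(|X_1|-Q)_+ .$$

The infimum over $Q$ of the right side is $8\Pi_T$.

**Rounds in $\mathcal B$.** We bound the conditional expectation of $\omega|Y|^p$ given the past on three events, using (21) and (22).

- Rounds with $J\ne1$ contribute at most $2u(1-x_1)$.
- Duels with $J=1$ contribute at most $u(1-x_1)/4$.
- In the remaining rounds, $J=1$, $\ell<d_I$ and $|Y|\le2r_{I,\ell}|X_I|$. They contribute at most

$$\sum_{i\ne1}\sum_{j<d_i}\frac{x_i}{4r_{i,j}}\,4r_{i,j}^p\,u\le\frac{u(1-x_1)}{1-2^{-\epsilon}}\le\frac{2u(1-x_1)}\epsilon .$$

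Thus $\mathbb E\sum_{t\in\mathcal B}\omega_t|Y_t|^p\le5uU/\epsilon$, and Lemma 8(a) gives

$$L\sum_i\mathbb EM_i^{\mathcal B}\le(KL^2)^\theta(15uU/\epsilon)^{1/p}.$$

**Conclusion.** We finish with a self-bounding argument, as in Wei and Luo (2018) and Chen et al. (2025). Lemma 11 and (23) give

$$R_T\le\gamma T\sum_i\Delta_i+\sigma+2400\,\Pi_T+aR_T^{1/p},\qquad a=C(KL^2)^\theta\Big(\frac u{\epsilon\Delta}\Big)^{1/p}.$$

If $aR_T^{1/p}>R_T/2$, then $R_T<(2a)^{1/\theta}$. In all cases, therefore,

$$aR_T^{1/p}\le\frac{R_T}2+2^{1/\epsilon}a^{1/\theta}\le\frac{R_T}2+KL^2\Big(\frac{Cu}{\epsilon\Delta}\Big)^{1/\epsilon}.$$

Finally, $\sigma\le(2u/\Delta)^{1/\epsilon}$ because $\Delta\le2\sigma$. Rearranging proves (8). □

### A.8 Proof of Theorem 5

Apply Lemma 8(a) to the set of all rounds. By (22), $\mathbb E\sum_t\omega_t|Y_t|^p\le2uT$. Since $U\le T$, Lemma 11 gives

$$\widetilde R\le1900\,(KL^2)^\theta(uT)^{1/p}.\tag{25}$$

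The result follows from (23) and $\gamma T\sum_i\Delta_i\le\sigma T/m$. □

### A.9 Proof of Theorem 9

Each run uses $m'=\min\{m,Kn\}$, so $Kn/m'\le Kn/m+1$. By the definition of $\widetilde R$ and by (25), the expected gap of its nominee is

$$\frac{\widetilde R}{Kn(1-K\gamma)}\le C\sigma(L^2/n)^\theta .\tag{26}$$

An arm nominated by a majority has a gap of at most twice the average gap of the nominees. The expected gap of the arm finally played is thus at most three times (26). Adding $N$ copies of (9) and using $KnN\le T$ proves (11).

Under the additional condition on $n$, (26) and Markov's inequality show that each nominee is suboptimal with probability at most $\frac14$. The runs are independent. By Hoeffding's inequality, arm $1$ fails to obtain a majority with probability at most $e^{-N/8}\le1/T$. The final phase therefore costs at most $2\sigma$.

Adding $N$ copies of (8) and using $\sigma\le(2u/\Delta)^{1/\epsilon}$ proves (12). □

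### A.10 Proofs of Corollaries 6 and 10

**Corollary 6.** By Theorem 5, `Stake Ladder` is $n$-robust with $n=c_\epsilon T/(KL^2)$. For large $T$ it thus belongs to each class of algorithms considered. It runs with $m=T$, so Theorem 4 gives $R_T\le C\Pi_T+O(\log^2T)$.

*(a)* Taking $Q=\operatorname{ess\,sup}|X_1|$ gives $\Pi_T=O(\log^2T)$. For the lower bound, use (6) with $n=T^\tau$ and constant $h_j$. For large $T$, every $j$ between $\frac14\log_2n$ and $\frac12\log_2n$ is at least $j_0$, and its logarithm in (6) is at least $\frac14\log n$. These terms sum to $\Omega(\log^2T)$.

*(b)* Take $Q=|\mu_1|+b(\log T)^{1/\beta}$. Since $(s+t)^\beta\ge s^\beta+t^\beta$ for $s,t\ge0$, we have $\mathbb E(|X_1|-Q)_+\le C_\beta b/T$. Hence $\Pi_T\le CKb\log^{2+1/\beta}T$ for large $T$. For the lower bound, the same range of $j$ with $h_j=c_\beta bj^{1/\beta}$ gives $R_T\ge c_\beta\theta Kb(\tau\log T)^{2+1/\beta}$.

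*(c)* Here $\mathbb E(|X_1|-Q)_+=O(Q^{1-\alpha})$, so $Q=T^{1/\alpha}$ gives $\Pi_T=\widetilde O(T^{1/\alpha})$. The single term $j=\lfloor\log_2(n/n_0)\rfloor-1$ of (6) gives $R_T=\Omega(n^{1/\alpha})$. An algorithm attaining (3) up to logarithms is $n$-robust with $n=\widetilde\Omega(T)$. □

**Corollary 10.** *(a)* The first term of (13) is necessary by Theorem 1. For the second, apply Theorem 2(i) to the deterministic instance $X=e_1$, for which $\sigma=\Delta=1$ and $n_0=40^{1/\theta}$. An $n$-robust algorithm satisfies either $n<6n_0$ or

$$Tn^{-\theta}\ge\frac{\theta n(K-1)}{6mn_0}.$$

In both cases $n\le C_\epsilon(mT/K)^{1/(1+\theta)}$. This gives the second term, since $\theta/(1+\theta)=\epsilon/(1+2\epsilon)$.

For the upper bound, use (11) with

$$n=\Big\lfloor\min\Big\{\frac T{KN},\ \Big(\frac{mT}K\Big)^{1/(1+\theta)}\Big\}\Big\rfloor .$$

If $T<KN$, the trivial bound $2\sigma T$ suffices. The threshold on $m$ is the point at which the two terms of (13) are equal.

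*(b)* The range of $\tau$ follows from (a). An algorithm with the stated guarantee is $n$-robust with $n=\widetilde\Omega(T^\tau)$. By (5) and (6), its regret on the instance is $\Omega(n/m+n^{1/\alpha})$.

Conversely, take $n=\lfloor T^\tau/(KN)\rfloor$ in Theorem 9. Since $\tau-\rho\le1-\theta\tau$, (11) gives the worst-case guarantee. The bound (12) gives regret $\widetilde O(n^{1/\alpha}+n/m)$ on the instance. □
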